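# Learning in RNNs with Optimal Dependence on the Sequence Length

Claude

*Autonomous unpublished manuscript*

## Abstract

Overparametrized recurrent neural networks (RNNs) trained by SGD are known to learn smooth functions of a whole input sequence. The known guarantees measure the complexity of the target on a scale far larger than that of the data. We remove this loss. For sequences of length $L$, complexity at radius $\sqrt L$ suffices, and there is no residual error term. Polynomials of fixed degree $k$ and unit coefficient norm are learned to excess risk $\varepsilon$ from $O(L^{k+1}/\varepsilon^2)$ samples. If blank tokens are appended to the input, $O(L^k/\varepsilon^2)$ samples suffice, and we prove that this exponent is optimal for SGD in the kernel regime. We also show that without rescaling of the inputs, the cost of recurrence in this regime is $\exp(\Theta(L^{2/3}))$.

## 1 Introduction

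An RNN reads a sequence one token at a time and keeps what it has seen in a hidden state. A feedforward network (FFN) receives all the tokens at once. For wide FFNs, training and generalization are well understood through the neural tangent kernel [1–4]. On $L$ concatenated unit vectors, a polynomial of fixed degree $k$ and unit coefficient norm costs about $L^k$ samples. It is natural to ask how much more an RNN needs.

Allen-Zhu, Li and Song [5] proved that ReLU RNNs of polynomial width can fit their training data. Allen-Zhu and Li [6] proved generalization for targets that are sums of functions of single tokens. The infinite-width kernel of an RNN was computed in [7, 8], and quantitative infinite-width limits are studied in [9, 10]. Cayci and Eryilmaz [11] obtain much smaller widths for diagonal recurrent matrices, with bounds that become exponential in $L$ when the memory is long.

Two works treat targets in which the tokens interact. Panigrahi and Goyal [12] showed that RNNs learn one-hidden-layer networks of the entire sequence. They multiply the tokens by a small factor $\varepsilon_x$ and recover them linearly from the hidden state. Undoing the scaling forces them to measure the complexity of the target at radius $1/\varepsilon_x$. Their approximation theorem also has an error term of order at least $L^{41/6}\varepsilon_x^{2/3}$. For degree $k$ and total error $\varepsilon$, the resulting bound on the number of iterations exceeds $L^{20k}\varepsilon^{-3k}$.

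Wang, Shen, Hu and Cao [13] subsequently analyzed the kernel directly, for classification with a margin. They scale the input weights by $L^{-3/2}$, independently of the target. For fixed $k$, their sample bound is of order $L^{k+7}$ for a degree-$k$ function of one token, and $L^{4k+4}$ for a product of $k$ distant tokens. In general it is exponential in the smaller of the number of interacting tokens and their span. To our knowledge, these two results are the best available for this model.

We use the architecture, initialization and losses of [12]. Our main theorem can be summarized as follows.

> SGD on an RNN of polynomial width learns analytic functions of the entire sequence, with complexity measured at the same radius $\sqrt L$ as for an FFN. The overhead is one factor of $L$. It becomes a constant if the RNN reads blank tokens for as long as it read the input.

Section 5 gives a matching lower bound. It also treats unscaled inputs, for which [12] report an exponential dependence on $L$. The correct order there is $\exp(\Theta(L^{2/3}))$.

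## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\sigma(z)=\max(z,0)$. Constants in $O$, $\Omega$ and $\mathrm{poly}$ are absolute.

For a positive semidefinite kernel $K$, let $\|F\|_K$ be the norm of its reproducing kernel Hilbert space. For vector-valued $F$, we add the squared norms of the coordinates. We use the standard fact that if $K-cK'$ is positive semidefinite, then $\|F\|_K^2\le\|F\|_{K'}^2/c$.

**Definition 2.1 (Function complexity).** Let $X$ range over vectors of norm $\sqrt n$, and let $R\ge\sqrt n$. Define

$$\|F\|_R^2=\inf\Big\{\sum_{k\ge0}(k+1)^{3/2}R^{2k}\|F_k\|_F^2\;:\;F(X)=\sum_{k\ge0}\langle F_k,X^{\otimes k}\rangle\Big\},$$

again summed over output coordinates. This is the norm of the kernel

$$K_R(X,X')=\sum_{k\ge0}(k+1)^{-3/2}\big(\langle X,X'\rangle/R^2\big)^k .$$

For $\phi(z)=\sum_k c_kz^k$, the papers [6, 12] use the measure $\mathfrak C_{\mathfrak s}(\phi,R)=10^4\sum_k(k+1)^{1.75}R^k|c_k|$ and a larger measure $\mathfrak C_\varepsilon(\phi,R)$. For every unit vector $w$, we have $\|\phi(\langle w,\cdot\rangle)\|_R\le\mathfrak C_{\mathfrak s}(\phi,R)$.

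## 3 Problem Formulation

A sample from the unknown distribution $\mathcal D$ consists of unit vectors $\bar x_1,\dots,\bar x_n\in\mathbb R^{d-1}$ and a label $y$. Let $X$ be the concatenation of the $\bar x_i$.

**Definition 3.1 (Input sequence).** Fix $\varepsilon_x\in(0,1]$ and an integer $\tau\ge0$, and put $L=n+\tau+2$. The input $x=(x_1,\dots,x_L)$ is given by

$$x_1=x_L=(0,\dots,0,1),\qquad x_{i+1}=(\varepsilon_x\bar x_i,0)\quad(1\le i\le n).$$

The remaining $\tau$ tokens are zero.

The case $\tau=0$ is the format of [12]. We do not need their convention that each token has last coordinate $1/2$. The numbers

$$q_\ell=\sum_{j\le\ell}\|x_j\|^2,\qquad Q=\sum_{\ell\le L}q_\ell$$

do not depend on the sample.

### 3.1 RNNs

Let $M=[W,A]\in\mathbb R^{m\times(m+d)}$ and $B\in\mathbb R^{d_{\rm out}\times m}$. The network computes

$$h_0=0,\qquad z_\ell=(h_{\ell-1},x_\ell),\qquad g_\ell=Mz_\ell,\qquad h_\ell=\sigma(g_\ell),$$

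and outputs $Bh_L$. At initialization all entries are independent. Those of $M$ are $N(0,2/m)$, and those of $B$ are $N(0,2/d_{\rm out})$. Only $M$ is trained.

### 3.2 Concept Class

The concept class is $\{F:\|F\|_R\le C\}$, where $C\ge1$. It covers the class of [12], whose members have coordinates

$$F_s(X)=\sum_{r=1}^p b_{r,s}\,\phi_{r,s}(\langle w_{r,s},X\rangle),\qquad |b_{r,s}|\le1,\quad\|w_{r,s}\|=1. \tag{1}$$

Indeed, such a function has $\|F\|_R\le p\sqrt{d_{\rm out}}\max_{r,s}\mathfrak C_{\mathfrak s}(\phi_{r,s},R)$.

### 3.3 Objective Function and the Learning Algorithm

The loss $G(\cdot,y)$ is convex and 1-Lipschitz, with $|G(0,y)|\le1$. Write $\mathrm{Risk}(f)=\mathbb E_{\mathcal D}\,G(f(x),y)$. For an accuracy $\varepsilon\in(0,1)$, we take $\rho=100Ld_{\rm out}\log m$ and $\lambda=\varepsilon/(10L\rho)$, as in [12].

From now on $M$ denotes the initial weights. We parametrize the network by

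$$f_\theta(x)=\lambda Bh_L(x;M+\theta/\mu),\qquad \mu=\lambda\sqrt{mQ/d_{\rm out}}.$$

Starting from $\theta_0=0$, each step draws a fresh sample $(x,y)$ and sets

$$\theta_{t+1}=\theta_t-\eta\,\nabla_\theta G(f_{\theta_t}(x),y).$$

Here $\sigma'(0)=1$, and any subgradient of $G$ may be used. This is ordinary SGD on $(W,A)$ with learning rate $\eta/\mu^2$.

For a run of $T$ steps, we call the network **wide** if

$$m\ge(Ld_{\rm out}T/\varepsilon)^{C_0},$$

where $C_0$ is a sufficiently large absolute constant. This condition does not involve $d$.

### 3.4 RNNs learn the concept class at its natural radius

**Theorem 3.2 (Main).** Let $\varepsilon,\delta\in(0,1)$, $\gamma\in(0,1]$, $\tau\ge0$ and $C\ge1$. Set

$$\varepsilon_x=\frac{\gamma}{L\sqrt n},\qquad R=(1+\gamma)\sqrt n,\qquad \eta=\frac{\varepsilon}{4000\log(e/\delta)},$$

and let $\mathrm{OPT}=\inf\{\mathrm{Risk}(F):\|F\|_R\le C\}$. There is an absolute constant $C_1$ such that, if

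$$T\ge C_1\,\frac{L}{\gamma(\tau+2)}\cdot\frac{C^2\log(e/\delta)}{\varepsilon^2}$$

and the network is wide, then with probability at least $1-\delta-e^{-\Omega(\rho^2)}$ over the initialization and the $T$ samples,

$$\frac1T\sum_{t=0}^{T-1}\mathrm{Risk}(f_{\theta_t})\le\mathrm{OPT}+\varepsilon. \tag{2}$$

We record three consequences, taking $\delta$ constant.

1. For the class (1), take $\tau=0$ and $\gamma=1$. Then $O(Ld_{\rm out}p^2\,\mathfrak C_{\mathfrak s}(\phi,2\sqrt L)^2/\varepsilon^2)$ steps suffice. The main theorem of [12] uses $\mathrm{poly}(\rho)\,p^2\,\mathfrak C_\varepsilon(\phi,\mathrm{poly}(\rho))^2/\varepsilon^2$ steps and has an additional error $1/\mathrm{poly}(\rho)$.

2. For a polynomial of degree $k\ge1$ with $\sum_j\|F_j\|_F^2\le1$, take $\gamma=1/k$. Then $O(k^{5/2}n^{k+1}/\varepsilon^2)$ steps suffice when $\tau=0$, and $O(k^{5/2}n^k/\varepsilon^2)$ when $\tau=n$.

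3. For $F(X)=\sin(\langle w,X\rangle/\sqrt n)$ with $\|w\|=1$, take $\tau=n$ and $\gamma=1$. Then $O(1/\varepsilon^2)$ steps suffice at every sequence length.

*Remark.* In [12], SGD samples with replacement from a training set of size $N$, and the conclusion is in expectation over that sampling. Theorem 3.2 covers this algorithm when $N\ge T^2/\delta$, with additional failure probability $\delta$. The drawn indices are then distinct with probability at least $1-\delta$, and on that event the samples are independent.

## 4 Proof Sketch

The proof has three steps. We identify the kernel of the linearized network, show that it dominates $K_R$, and show that SGD competes with all functions of bounded kernel norm. The second step contains the main idea. Complete proofs are in the appendix.

### 4.1 The pseudo-network and its kernel

Let $\Phi_\theta(x)$ be the Jacobian of $f_\theta(x)$ in $\theta$. We view it as an operator from matrices with the Frobenius norm to $\mathbb R^{d_{\rm out}}$. The pseudo-network is $f_0(x)+\Phi_0(x)\theta$.

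The arc-cosine kernel [14] and its derivative are

$$\kappa(r)=\frac{\sqrt{1-r^2}+(\pi-\arccos r)r}{\pi},\qquad \kappa'(r)=1-\frac{\arccos r}{\pi}.$$

For two inputs $x,x'$, define

$$r_1=1,\qquad q_{\ell+1}r_{\ell+1}=q_\ell\,\kappa(r_\ell)+\langle x_{\ell+1},x'_{\ell+1}\rangle, \tag{3}$$

$$K(x,x')=\frac1Q\sum_{\ell=1}^Lq_\ell r_\ell\prod_{j=\ell}^L\kappa'(r_j). \tag{4}$$

This is the recurrent tangent kernel of [7, 8], normalized so that $K(x,x)=1$.

**Proposition 4.1.** Let $m\ge\mathrm{poly}(\rho)$ and $\nu=\rho^{13}m^{-1/12}$. For fixed inputs $x,x'$, with probability $1-e^{-\Omega(\rho^2)}$:

- (a) $\|f_0(x)\|\le\varepsilon/10$;
- (b) $\|\Phi_0(x)\Phi_0(x')^*-K(x,x')I\|\le\nu$;
- (c) $\|\Phi_\theta(x)-\Phi_0(x)\|\le\nu$ for all $\|\theta\|_F\le\mu m^{-1/4}$.

Estimates of this kind appear in [5, 6, 13] for small input scales. We give a self-contained proof that covers all $\varepsilon_x\le1$ and all $\tau$.

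### 4.2 The recurrent kernel dominates a feedforward kernel

**Theorem 4.2.** With $\varepsilon_x$ and $R$ as in Theorem 3.2, the kernel

$$K-\frac{\gamma(\tau+2)}{1300L}\,K_R$$

is positive semidefinite.

Scaling the tokens multiplies the degree-$k$ part of the kernel by $\varepsilon_x^{2k}$. It also moves the correlations $r_j$ to within about $n\varepsilon_x^2$ of $1$, where $\kappa'$ has a square-root singularity. The $k$-th Taylor coefficient of $\kappa'$ there is of order $k^{-3/2}(n\varepsilon_x^2)^{1/2-k}$. The two effects cancel except for one factor $\varepsilon_x\sqrt n$. So the scaling is paid for once, whatever the degree.

Each step after the last true token contributes one such term, which explains the gain from blank tokens.

Comparing kernels through their coefficients follows [2, 3, 13], and the scale $L^{-3/2}$ is that of [13]. The role of the singularity at $1$ for FFNs of fixed depth was identified in [15, 16]. Our contribution here is the cancellation above, with control that is uniform in the degree and the length.

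### 4.3 The rest of the proof

**Proposition 4.3.** Let $\varepsilon_x\in(0,1]$ and $\tau\ge0$ be arbitrary, and let $\mathcal B\ge1$. Take $\eta$ as in Theorem 3.2, $T\ge16000\,\mathcal B^2\log(e/\delta)/\varepsilon^2$, and a wide network. Then (2) holds with the stated probability and with $\mathrm{OPT}=\inf\{\mathrm{Risk}(F):\|F\|_K\le\mathcal B\}$.

*Proof of Theorem 3.2.* By Theorem 4.2, $\|F\|_K^2\le\frac{1300L}{\gamma(\tau+2)}\|F\|_R^2$. Apply Proposition 4.3. ∎

## 5 On concept classes and lower bounds

Let the tokens be independent uniform signs, with $d_{\rm out}=1$ and $G(f,y)=|f-y|$. For $S\subseteq\{1,\dots,n\}$, let $\chi_S=\prod_{i\in S}\bar x_i$. By polarization, $\chi_S$ has the form (1) with $p=2^{|S|}$.

**Theorem 5.1.** Let $1\le k\le\sqrt n$, and let the label be $\chi_S$ with $|S|=k$.

- (a) With $\tau=n$ and $\gamma=1/k$, Theorem 3.2 gives average risk at most $\varepsilon$ after $O\big(k^{5/2}\binom nk\log(e/\delta)/\varepsilon^2\big)$ steps.
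- (b) Take any $\varepsilon_x\in(0,1]$, $\tau\ge0$ and $\eta\in(0,1]$. Let $T\le\binom nk/500$, and let the network be wide. If $S$ is uniformly random, then with probability at least $3/4-e^{-\Omega(\rho^2)}$ every iterate has risk at least $1/2$.

So the exponent $k$ cannot be improved in this regime. Part (b) does not depend on how the bits are encoded. In particular it applies to the tokens $(\pm\sqrt3/2,1/2)$, which satisfy the convention of [12].

The next theorem determines the cost of omitting the scaling.

**Theorem 5.2.** Let $\varepsilon_x=1$ and $\tau=0$. There are absolute constants $C_2,c_2>0$ with the following properties.

- (a) For every distribution and loss as in Section 3, the conclusion of Theorem 3.2 holds with $R=C_2L$ and $T\ge e^{C_2L^{2/3}}C^2\log(e/\delta)/\varepsilon^2$.
- (b) In the setting of this section, let the label be the first token $\bar x_1$, and let $L\ge C_2$. If $\eta\in(0,1]$, $T\le e^{c_2L^{2/3}}$ and the network is wide, then with probability $1-e^{-\Omega(\rho^2)}$ every iterate has risk at least $1/2$.

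## 6 Limitations and Conclusions

With scaled inputs and blank tokens, a wide RNN learns polynomials of the whole sequence with the same dependence on length as a feedforward kernel. Without scaling, even recalling the first token takes superpolynomially many steps.

Several questions remain. The width is a polynomial of large degree. The lower bounds concern wide networks with $\eta\le1$, and they say nothing about training that learns features. For $\tau=0$, the upper and lower bounds differ by a factor of $L$. Finally, we do not treat generalization to longer sequences or gated architectures.

---

# Appendix

Appendix A collects elementary facts, and Appendix B proves Theorem 4.2. Appendices C and D prove Proposition 4.1. Appendix E proves Proposition 4.3, and Appendix F proves the results of Section 5.

## A Further Preliminaries

We use the Hoeffding, Bernstein and Hanson–Wright inequalities and the standard norm bound for Gaussian matrices [19], as well as the maximal form of Azuma's inequality.

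Both $\kappa$ and $\kappa'$ increase from $0$ to $1$ on $[-1,1]$. Their Taylor coefficients at $0$ are nonnegative and sum to $1$. The function $\kappa$ is convex and 1-Lipschitz, and $\kappa'$ is $\frac12$-Hölder. From $2t^2/\pi^2\le1-\cos t\le t^2/2$ on $[0,\pi]$, we get

$$1-\sqrt{(1-r)/2}\le\kappa'(r)\le1-\sqrt{2(1-r)}/\pi. \tag{5}$$

Convexity and integration of the upper bound give

$$\kappa'(r)(1-r)\le1-\kappa(r)\le(1-r)-0.3(1-r)^{3/2}. \tag{6}$$

Put $e_\ell=q_\ell(1-r_\ell)$. Then (3) reads

$$e_1=0,\qquad e_{\ell+1}=q_\ell(1-\kappa(r_\ell))+\|x_{\ell+1}\|^2-\langle x_{\ell+1},x'_{\ell+1}\rangle. \tag{7}$$

Let $\xi_i=\langle\bar x_i,\bar x_i'\rangle$, so that $\langle X,X'\rangle=\sum_i\xi_i$. By induction, each $r_\ell$ is a power series in $\xi=(\xi_1,\dots,\xi_n)$ with nonnegative coefficients summing to $1$. The same holds for $K$. These series converge absolutely on $[-1,1]^n$ and may be rearranged freely.

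We write $\succeq$ for coefficientwise comparison. Every monomial in $\xi$ is a positive semidefinite kernel, so $K\succeq K'$ implies that $K-K'$ is positive semidefinite. A superscript $\circ$ denotes the value at $\xi=0$, and we put

$$\Pi=\prod_{\ell=1}^L\kappa'(r_\ell^\circ).$$

**Lemma A.1.** For $0<r<1$ and $k\ge1$, the coefficient of $y^k$ in $\kappa'(r+y)$ is at least

$$\frac{\sqrt{1-r}}{4\pi k^{3/2}}\Big(\frac r{1-r}\Big)^k.$$

*Proof.* We have

$$\kappa''(r+y)=\frac1{\pi\sqrt{1-r^2}}\Big(1-\frac{2ry+y^2}{1-r^2}\Big)^{-1/2}.$$

Dropping $y^2$ can only decrease the coefficients. The coefficient of $u^{k-1}$ in $(1-u)^{-1/2}$ is $\binom{2k-2}{k-1}4^{1-k}\ge1/(2\sqrt k)$. After integration, the required coefficient is therefore at least

$$\frac1{2\pi k^{3/2}}\cdot\frac{\sqrt{1-r^2}}{2r}\Big(\frac{2r}{1-r^2}\Big)^k.$$

Now use $2/(1+r)\ge1$ and $\sqrt{1-r^2}/r\ge\sqrt{1-r}$. ∎

## B Kernel domination: proof of Theorem 4.2

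Here $n\varepsilon_x^2=\gamma^2/L^2$, $1\le q_\ell\le3$ and $L\ge3$.

**Constant terms.** By (6) and (7), $e_\ell^\circ\le n\varepsilon_x^2$ for every $\ell$. Hence $1-r_\ell^\circ\le\gamma^2/L^2$, and (5) gives

$$\Pi\ge\Big(1-\frac\gamma{\sqrt2L}\Big)^L\ge1-\frac\gamma{\sqrt2}.$$

It follows that

$$r_\ell^\circ\,\Pi\ge(1-\gamma^2/9)(1-\gamma/\sqrt2)\ge(1+\gamma)^{-2}\ge\tfrac14. \tag{8}$$

For the middle inequality, note that the logarithm of $(1-\gamma^2/9)(1-\gamma/\sqrt2)(1+\gamma)^2$ is concave, vanishes at $0$, and is positive at $1$.

Let $j\ge n+1$, so that all true tokens have been read by step $j$. By (7) and the lower bound in (6), each of them contributes at least $\Pi\varepsilon_x^2$ to $e_j^\circ$. Thus

$$\sqrt{1-r_j^\circ}\ge\sqrt{\Pi n\varepsilon_x^2/3}\ge\frac\gamma{4L}. \tag{9}$$

**Linear terms.** Differentiating (3) shows that the coefficient of $\xi_i$ in $q_jr_j$ is

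$$\varepsilon_x^2\prod_{\ell=i+1}^{j-1}\kappa'(r_\ell^\circ)\ge\Pi\varepsilon_x^2\ge\Pi e_j^\circ/n.$$

Therefore

$$r_j\succeq r_j^\circ+(1-r_j^\circ)\,\Pi\,\langle X,X'\rangle/n.$$

**All degrees.** Substitute this into Lemma A.1 with $r=r_j^\circ$. The powers $(1-r_j^\circ)^k$ cancel. By (8), $r_j^\circ\Pi/n\ge R^{-2}$. Together with (9), this gives

$$\kappa'(r_j)-\kappa'(r_j^\circ)\succeq\frac\gamma{16\pi L}\sum_{k\ge1}k^{-3/2}\Big(\frac{\langle X,X'\rangle}{R^2}\Big)^k\succeq\frac\gamma{16\pi L}(K_R-1). \tag{10}$$

**Summing over time.** Expand the products in (4), and keep only the terms in which $r_\ell$ and all but at most one factor $\kappa'(r_j)$ are replaced by their constant terms. By (8),

$$q_\ell r_\ell\prod_{j\ge\ell}\kappa'(r_j)\succeq\frac14\Big(1+\sum_{j\ge\ell}\big(\kappa'(r_j)-\kappa'(r_j^\circ)\big)\Big).$$

Sum over $\ell$. The index $j$ occurs $j$ times, and $\sum_{j=n+1}^Lj\ge(\tau+2)L/2$. Since $Q\le3L$, (10) yields

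$$K\succeq\frac1{12}\Big(1+\frac{\gamma(\tau+2)}{32\pi L}(K_R-1)\Big)\succeq\frac{\gamma(\tau+2)}{1300L}K_R. \qquad∎$$

## C Basic properties of RNNs at initialization

In Appendices C and D we assume $m\ge\mathrm{poly}(\rho)$. The abbreviation w.h.p. means with probability $1-e^{-\Omega(\rho^2)}$. Such bounds survive a union over $\mathrm{poly}(m)$ events. Let $I_S$ be the projection onto the coordinates in $S$.

The Gaussian conditioning below is standard [5, 8, 17]. The use of sparse vectors in Lemma C.3 and Section D.2 follows [5].

For a standard Gaussian vector $w$ and $a,a'\ne0$, define

$$\Psi(a,a';u,u')=2\,\mathbb E\big[\mathbf 1_{\langle w,a\rangle\ge0}\mathbf 1_{\langle w,a'\rangle\ge0}\langle w,u\rangle\langle w,u'\rangle\big].$$

Let $r$ be the cosine of the angle between $a$ and $a'$, and let $P$ be the projection onto their span. Then

$$\Psi(a,a;u,u)=\|u\|^2,\qquad \Psi(a,a';a,a')=\|a\|\|a'\|\kappa(r), \tag{11}$$

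$$|\Psi(a,a';u,u')-\kappa'(r)\langle u,u'\rangle|\le2\|Pu\|\|Pu'\|. \tag{12}$$

The first identity follows from the symmetry $w\mapsto-w$, and the second is the arc-cosine formula [14]. For (12), independence of $Pw$ and $(I-P)w$ gives

$$\Psi(a,a';u,u')=\kappa'(r)\langle(I-P)u,(I-P)u'\rangle+\Psi(a,a';Pu,Pu').$$

By Cauchy–Schwarz and (11), the last term is at most $\|Pu\|\|Pu'\|$ in absolute value.

**Lemma C.1 (Adaptive queries).** Let $H$ have $m$ rows, at least $m$ columns, and independent $N(0,2/m)$ entries. Let $a_1,\dots,a_N$ be vectors such that each $a_i$ is a measurable function of $Ha_1,\dots,Ha_{i-1}$. Fix $s\ge1$ and $\beta>0$. Suppose that

$$\zeta:=C_3\sqrt{(N\log m+s)/m}\le1,$$

where $C_3$ is a large absolute constant. Put $D(a)=\mathrm{diag}(\mathbf 1_{Ha\ge0})$. With probability at least $1-e^{-s}$, the following hold for all $a,a',u,u'$ in the span of the queries with $a,a'\neq0$.

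- (i) $|\langle D(a)Hu,D(a')Hu'\rangle-\Psi(a,a';u,u')|\le\zeta\|u\|\|u'\|$.
- (ii) At most $(\beta+\zeta)m$ coordinates of $Ha$ have absolute value at most $\beta\|a\|/\sqrt m$.
- (iii) $\|Hu\|\le5\|u\|$, and $\|I_SHu\|\le\zeta\|u\|$ whenever $|S|\log m\le s$.

*Proof.* Orthonormalize the queries in order. When a query lies in the previous span, choose a new orthogonal unit vector by a fixed rule. Let $U$ be the matrix of the resulting $N$ columns. Given the previous answers, the restriction of $H$ to the orthogonal complement of the previous columns is a fresh Gaussian matrix. By induction, $\Gamma=\sqrt{m/2}\,HU$ is an $m\times N$ standard Gaussian matrix. So it suffices to prove the corresponding statements for $\Gamma$, uniformly over unit vectors in $\mathbb R^N$.

With probability $1-e^{-\Omega(m)}$ we have $\|\Gamma\|\le3\sqrt m$, which gives the first part of (iii). For the second part, use

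$$\Pr\big[\|I_S\Gamma\|>\sqrt{|S|}+\sqrt N+t\big]\le e^{-t^2/2}$$

and a union bound over at most $e^{2s}$ sets.

For (i), polarization reduces the claim to $u=u'$. Take an $m^{-2}$-net of the unit sphere of size at most $(3m^2)^N$, and let tildes denote nearest net points. Replacing $u$ by $\tilde u$ changes both quadratic forms by $O(m^{-2})$. Every row $\Gamma_i$ satisfies $|\langle\Gamma_i,a-\tilde a\rangle|\le1/m$, and likewise for $a'$. So the empirical form at $\tilde u$ lies between the two averages

$$\frac2m\sum_i\mathbf 1_{\langle\Gamma_i,\tilde a\rangle\ge\pm1/m}\,\mathbf 1_{\langle\Gamma_i,\tilde a'\rangle\ge\pm1/m}\,\langle\Gamma_i,\tilde u\rangle^2.$$

These indicators differ from those of $a,a'$ on a set of Gaussian measure $O(1/m)$. By Cauchy–Schwarz, both averages have means within $O(m^{-1/2})$ of $\Psi(a,a';\tilde u,\tilde u)$. The summands are independent and have subexponential norm $O(1)$. Bernstein's inequality and a union bound over triples of net points prove (i).

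For (ii), the coordinates in question satisfy $|\langle\Gamma_i,\tilde a\rangle|\le\beta/\sqrt2+1/m$. This event has probability at most $\beta+1/m$. Apply Hoeffding's inequality and a union bound over the net. ∎

When $N\le4L$ and $s=\rho^2$, the error in Lemma C.1 is at most $\zeta_0=O(\rho/\sqrt m)$. Primes will mark quantities computed on $x'$. Let $D_\ell=\mathrm{diag}(\mathbf 1_{g_\ell\ge0})$, and let $\hat r_\ell$ be the cosine of the angle between $z_\ell$ and $z'_\ell$.

**Lemma C.2.** W.h.p., for all $\ell$,

$$\|z_\ell\|^2=q_\ell(1\pm O(L\zeta_0)),\qquad |\hat r_\ell-r_\ell|=O(L^2\zeta_0),\qquad \|h_\ell\|\le2\sqrt L.$$

Moreover, at most $2m^{5/6}$ coordinates of $g_\ell$ have absolute value at most $m^{-2/3}/2$.

*Proof.* Apply Lemma C.1 to $M$ with the queries $z_\ell,z'_\ell$. By (11), $\|h_\ell\|^2=(1\pm\zeta_0)\|z_\ell\|^2$. This gives the norm bounds by induction, and in particular $\|z_\ell\|\ge1/2$. Also,

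$$\langle h_\ell,h_\ell'\rangle=\|z_\ell\|\|z'_\ell\|(\kappa(\hat r_\ell)\pm\zeta_0).$$

Hence

$$\hat r_{\ell+1}=\frac{q_\ell\kappa(\hat r_\ell)+\langle x_{\ell+1},x'_{\ell+1}\rangle}{q_{\ell+1}}\pm O(L\zeta_0).$$

Since $\kappa$ is 1-Lipschitz and $q_\ell\le q_{\ell+1}$, these errors only add up over the steps. The last claim is (ii) with $\beta=m^{-1/6}$. ∎

For $i<j$, let $P_{j,i}=WD_{j-1}W\cdots D_{i+1}W$, so that $P_{i+1,i}=W$. Put $k_0=\lfloor m/\rho^3\rfloor$.

**Lemma C.3.** W.h.p., for all $i<j$ and all $|S|,|S'|\le k_0$,

$$\|P_{j,i}I_{S'}\|\le20,\qquad\|I_SP_{j,i}I_{S'}\|\le\frac1{2L},\qquad\|P_{j,i}\|\le\rho^2.$$

*Proof.* Fix a unit vector $u$. Query $z_1,\dots,z_L$, and then

$$(u,0),\quad(D_{i+1}Wu,0),\quad\dots,\quad(D_{j-1}W\cdots D_{i+1}Wu,0).$$

Take $s=3k_0\log m$. Then $\zeta=O(\sqrt{\log m/\rho^3})\le1/(10L)$.

By (i) and (11), each step multiplies the squared norm by at most $1+\zeta$. So the last query has norm at most $2$. By (iii), $\|P_{j,i}u\|\le10$, and $\|I_SP_{j,i}u\|\le1/(5L)$ for all $|S|\le k_0$.

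Take a union bound over $\frac12$-nets of the unit spheres of all $k_0$-dimensional coordinate subspaces. These have at most $(5m)^{k_0}\le e^{2k_0\log m}$ points in total. This proves the first two bounds.

Finally, split the coordinates into blocks of size at most $k_0$. Cauchy–Schwarz gives $\|P_{j,i}\|\le20\sqrt{\lceil m/k_0\rceil}\le\rho^2$. ∎

## D The pseudo-network: proof of Proposition 4.1

Given $M$, the vector $Bh_L$ is $N(0,2\|h_L\|^2I/d_{\rm out})$. So w.h.p. its norm is at most $2\sqrt{2L}(1+\rho/4)\le L\rho$. This proves (a).

Let $b_s$ be the $s$-th row of $B$, written as a column. Put $J_\ell=D_LWD_{L-1}\cdots WD_\ell$, so that $J_L=D_L$. Lemma C.3 gives $\|J_\ell\|\le\rho^2$. The chain rule gives

$$\nabla_M\langle b_s,h_L\rangle=\sum_{\ell=1}^LJ_\ell^\top b_s\,z_\ell^\top. \tag{13}$$

The $s$-th row of $\Phi_0(x)$ is (13) multiplied by $\lambda/\mu=\sqrt{d_{\rm out}/(mQ)}$.

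### D.1 Concentration of the kernel

We estimate the traces of products of the $J_\ell$ with a Gaussian probe. Only forward multiplications by $W$ are then needed, so Lemma C.1 applies despite the shared weights.

Fix $\ell,\ell'$. Let $v\sim N(0,\frac2mI)$ be independent of everything else, and put $H=[M,v]$. Pad $z_j$ and $z_j'$ with a zero. Let $u_\ell$ be the last standard basis vector of $\mathbb R^{m+d+1}$, and define

$$u_{j+1}=(D_jHu_j,0,0)\qquad(j\ge\ell).$$

Then $u_{L+1}=(J_\ell v,0,0)$. Define $u'_j$ in the same way from $x'$ and $\ell'$. Apply Lemma C.1 to the at most $4L$ queries $z_j,z_j',u_j,u_j'$ with $j\le L$. By (11), all $u_j$ and $u_j'$ have norm at most $2$.

The vector $u_\ell$ is orthogonal to $z_\ell$ and $z_\ell'$. For $j>\ell$, the vector $u_j$ is the image of $v$ under a map of norm at most $\rho^2$ that depends only on $M$. The span of $z_j,z_j'$ also depends only on $M$. So w.h.p. the projection of $u_j$ onto this span has norm $O(\rho^3/\sqrt m)$. The same holds for $u'_j$.

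Now (12), Lemma C.2 and the Hölder continuity of $\kappa'$ give

$$\langle u_{j+1},u'_{j+1}\rangle=\kappa'(r_j)\langle u_j,u_j'\rangle\pm O(L\sqrt{\zeta_0})\qquad(j\ge\max(\ell,\ell')).$$

At $j=\max(\ell,\ell')$, the inner product $\langle u_j,u_j'\rangle$ equals $\mathbf 1_{\ell=\ell'}$ exactly. Since $0\le\kappa'\le1$, we obtain

$$\langle J_\ell v,J'_{\ell'}v\rangle=\mathbf 1_{\ell=\ell'}\prod_{j=\ell}^L\kappa'(r_j)\pm O(\rho^3m^{-1/4}).$$

Condition on $M$ and apply the Hanson–Wright inequality. W.h.p. the left side is within $O(\rho^5/\sqrt m)$ of $\frac2m\mathrm{tr}(J_\ell J_{\ell'}'^\top)$. The same inequality, applied to the rows of $B$, gives

$$\frac{d_{\rm out}}m\,b_s^\top J_\ell J_{\ell'}'^\top b_{s'}=\mathbf 1_{s=s'}\,\frac2m\mathrm{tr}(J_\ell J_{\ell'}'^\top)\pm O(\rho^5/\sqrt m).$$

Multiply by $\langle z_\ell,z'_{\ell'}\rangle/Q$ and sum over $\ell,\ell'$. By Lemma C.2, $|\langle z_\ell,z'_{\ell'}\rangle|\le2L\le2Q$ and $\langle z_\ell,z'_\ell\rangle=q_\ell r_\ell\pm O(L^3\zeta_0)$. So every entry of $\Phi_0(x)\Phi_0(x')^*-K(x,x')I$ is $O(L^2\rho^3m^{-1/4})$. Multiplying by $d_{\rm out}$ bounds the operator norm and proves (b).

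### D.2 Stability of the gradient

We work on the events of Lemmas C.2 and C.3. Let $\Delta=[\Delta_W,\Delta_A]$ be any matrix with $\|\Delta\|\le\omega:=m^{-1/4}$. In this subsection, hats mark quantities computed at $M+\Delta$.

**Step 1: sparse changes of the gates.** Let $\tilde D_k$ be diagonal with entries in $[0,1]$. Suppose that $E_k=\tilde D_k-D_k$ is supported on a set $S_k$ of size at most $k_0$. Put $V_{j,i}=W\tilde D_{j-1}\cdots W\tilde D_i$ and $V_{i,i}=I$. For $j>i$, telescoping gives

$$V_{j,i}=P_{j,i}\tilde D_i+\sum_{i<k<j}P_{j,k}E_kV_{k,i}.$$

Let $a=\max_{j>i}\|I_{S_j}V_{j,i}\|$. Lemma C.3 gives $a\le\rho^2+a/2$, so $a\le2\rho^2$. Therefore

$$\|V_{j,i}\|\le\rho^2+40L\rho^2\le\rho^3.$$

Let $\hat V_{j,i}$ be the same product with $W+\Delta_W$ in place of $W$. Then

$$\hat V_{j,i}=V_{j,i}+\sum_{i<k\le j}V_{j,k}\Delta_W\tilde D_{k-1}\hat V_{k-1,i}.$$

Since $L\rho^3\omega\le1/2$, it follows that $\|\hat V_{j,i}\|\le2\rho^3$.

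**Step 2: the forward pass.** We show by induction on $\ell$ that

$$\|\hat g_\ell-g_\ell\|\le\rho^5\omega,\qquad \hat D_\ell-D_\ell\text{ has at most }k_1:=6\rho^{10}m^{5/6}\le k_0\text{ nonzero entries.} \tag{14}$$

Write $\hat h_i-h_i=\tilde D_i(\hat g_i-g_i)$. Here $\tilde D_i$ can be chosen diagonal, with entries in $[0,1]$, and equal to $D_i$ on every coordinate where $\hat D_i$ and $D_i$ agree. Then

$$\hat g_\ell-g_\ell=\sum_{i\le\ell}V_{\ell,i}\,\Delta\hat z_i.$$

The products involve only gates before time $\ell$, so Step 1 applies by the induction hypothesis. That hypothesis also gives $\|\hat z_i\|\le3\sqrt L$ for $i\le\ell$. Hence $\|\hat g_\ell-g_\ell\|\le3L^{3/2}\rho^3\omega\le\rho^5\omega$.

If a gate changes, then either its coordinate of $g_\ell$ has absolute value at most $m^{-2/3}/2$, or that coordinate moves by more than this amount. By Lemma C.2, there are at most

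$$2m^{5/6}+4m^{4/3}\rho^{10}\omega^2\le k_1$$

such coordinates. This proves (14).

**Step 3: the backward pass.** Put $Y_L=I$ and $Y_k=D_LP_{L,k}$ for $k<L$. The columns of $Y_k$ have norm at most $20$ and are independent of $B$. So w.h.p. $\|Y_k^\top b_s\|_\infty=O(\rho)$ and $\|b_s\|\le2\sqrt m$ for all $k,s$. These events do not involve $\Delta$.

Apply Step 1 with $\tilde D_k=\hat D_k$. Telescoping gives

$$\hat J_\ell-J_\ell=\sum_{k=\ell}^LY_k(\hat D_k-D_k)\hat V_{k,\ell}+\sum_{k=\ell+1}^LJ_k\Delta_W\hat D_{k-1}\hat V_{k-1,\ell}.$$

Thus

$$\|(\hat J_\ell-J_\ell)^\top b_s\|=O\big(L\rho^4\sqrt{k_1}+L\rho^5\omega\sqrt m\big)=O(\rho^{10}m^{5/12}).$$

Together with $\|\hat z_\ell-z_\ell\|\le\rho^5\omega$, this shows that (13) changes by $O(L^{3/2}\rho^{10}m^{5/12})$ in Frobenius norm. There are $d_{\rm out}$ rows, each scaled by $\sqrt{d_{\rm out}/(mQ)}$, and $Q\ge L$. So the Jacobian changes by $O(\rho^{11}m^{-1/12})\le\nu$. This proves (c). ∎

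## E Optimization and Generalization: proof of Proposition 4.3

The reduction to online convex optimization follows the pattern of [4, 6]. For a wide network, $\mu m^{-1/4}\ge2T$ and $\nu\le10^{-4}\varepsilon^2/T^2$.

### E.1 Reduction to a linear model

This subsection uses only that $\eta\le1$ and that the network is wide.

Given the initialization, call $x$ *good* if the conclusions of Proposition 4.1 hold with $x'=x$. For good $x$, put

$$\Phi(x)=\Phi_0(x),\qquad \tilde f_\theta(x)=f_0(x)+\Phi(x)\theta.$$

For other $x$, set both to zero. Then $\|\Phi(x)\|^2\le1+\nu$ for all $x$. Let $\mathcal L(\theta)=\mathrm{Risk}(\tilde f_\theta)$, which is convex and 2-Lipschitz.

We need a crude bound on the bad inputs. Suppose that $\|W\|\le4$, which holds w.h.p., and that $\|\theta\|_F\le2T$. Then

$$\|f_\theta(x)\|\le Z(x):=5^L\|B\|_F\sum_\ell(\|Ax_\ell\|+1).$$

For each $x$, we have $\mathbb EZ(x)^2\le12\cdot25^LL^2m$ over the initialization.

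Now apply Proposition 4.1, Fubini's theorem, Cauchy–Schwarz and Markov's inequality. W.h.p. the initialization satisfies

$$\Pr_x[x\text{ bad}]\le e^{-\Omega(\rho^2)},\qquad \mathbb E_x[Z\,\mathbf 1_{\rm bad}]\le\nu,\qquad \mathbb E_{x,x'}\|\Phi(x)\Phi(x')^*-K(x,x')I\|^2\le4\nu^2, \tag{15}$$

where $x,x'$ are independent draws from $\mathcal D$. Fix such an initialization.

Along the segment from $0$ to $\theta$, the activation patterns are constant on each of finitely many intervals. On each interval, $\Phi_\theta$ gives the true derivative. Integrating Proposition 4.1(c) shows that $\|f_\theta(x)-\tilde f_\theta(x)\|\le2\nu T$ for good $x$ and $\|\theta\|_F\le2T$. Hence

$$|\mathrm{Risk}(f_\theta)-\mathcal L(\theta)|\le3\nu T. \tag{16}$$

On a good sample, the SGD direction is $g=\Phi_\theta(x)^*v$, where $v$ is a subgradient of $G(\cdot,y)$ at $f_\theta(x)$. So $\|g\|_F\le2$. For $\|\theta\|_F,\|U\|_F\le2T$, convexity of $G$ gives

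$$\langle g,\theta-U\rangle\ge\langle v,f_\theta(x)-\tilde f_U(x)\rangle-6\nu T\ge G(\tilde f_\theta(x),y)-G(\tilde f_U(x),y)-8\nu T. \tag{17}$$

We analyze the process that takes $g=0$ on bad samples. The inequality between the two ends of (17) then holds for every sample, and $\|\theta_t\|_F\le2T$ throughout. By (15), this process coincides with SGD w.h.p.

### E.2 Existence of a good pseudo-network

Choose $F$ with $\|F\|_K\le\mathcal B$ and $\mathrm{Risk}(F)\le\mathrm{OPT}+\varepsilon/10$. Consider the compact convex set $\{\Phi(\cdot)\theta:\|\theta\|_F\le\mathcal B\}$ in $L^2(\mathcal D)$. By duality, the distance from $F$ to this set equals

$$\sup_{\|\psi\|_{L^2}\le1}\Big(\mathbb E\langle\psi,F\rangle-\mathcal B\,\|\mathbb E\,\Phi^*\psi\|_F\Big).$$

The reproducing property gives

$$\mathbb E\langle\psi,F\rangle\le\mathcal B\,\Big(\mathbb E_{x,x'}K(x,x')\langle\psi(x),\psi(x')\rangle\Big)^{1/2}.$$

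By (15), the expectation on the right is within $2\nu$ of $\|\mathbb E\,\Phi^*\psi\|_F^2$. So the distance is at most $\mathcal B\sqrt{2\nu}$. This is at most $\varepsilon/10$, because $\mathcal B^2\le T$. Since also $\|\tilde f_0\|\le\varepsilon/10$, there is $\theta^*$ with

$$\|\theta^*\|_F\le\mathcal B,\qquad\mathcal L(\theta^*)\le\mathrm{OPT}+0.3\varepsilon. \tag{18}$$

### E.3 Analysis of SGD

Let $U$ minimize $\mathcal L(U)+\|U\|_F^2/(\eta T)$, and put $u=\|U\|_F$. Then $-2U/(\eta T)$ is a subgradient of $\mathcal L$ at $U$. In particular, $u\le\eta T$. Define

$$d_t=\|\theta_t-U\|_F,\qquad \mathcal E_t=\mathcal L(\theta_t)-\mathcal L(U).$$

The subgradient inequality gives

$$\mathcal E_t\ge-2ud_t/(\eta T). \tag{19}$$

Let $N_t$ be $\mathcal E_t$ minus the corresponding difference of losses on the sample used at step $t$. The $N_t$ are martingale differences with $|N_t|\le4d_t$.

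Expand $d_{t+1}^2$ and use (17). Since $\eta\ge1/T$, we have $8\nu T\le4\eta$. Summing gives, for $t\le T$,

$$d_t^2+2\eta\sum_{s<t}\mathcal E_s\le u^2+12\eta^2T+2\eta\sum_{s<t}N_s. \tag{20}$$

Put $\iota=\log(e/\delta)$, $a=2\eta\sqrt{T\iota}$ and $D=7(u+a)$. By Azuma's maximal inequality, with probability at least $1-\delta$,

$$2\eta\sum_{s<t}N_s\mathbf 1_{d_s\le D}\le6aD\qquad\text{for all }t\le T.$$

On this event, $d_t\le D$ for all $t$. Indeed, if this holds before time $t$, then (19) and (20) give

$$d_t^2\le u^2+3a^2+4uD+6aD\le D^2.$$

Now take $t=T$ in (20):

$$2\eta\sum_{s<T}\mathcal E_s\le u^2+3a^2+42a(u+a)\le2u^2+486a^2.$$

By the choice of $U$,

$$\frac1T\sum_{t<T}\mathcal L(\theta_t)\le\mathcal L(U)+\frac{u^2}{\eta T}+972\eta\iota\le\mathcal L(\theta^*)+\frac{\mathcal B^2}{\eta T}+972\eta\iota.$$

Each of the last two terms is at most $\varepsilon/4$. Combining this with (16) and (18) proves (2). ∎

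## F On concept classes: proofs

Both lower bounds rest on one estimate. Let the label be a function $\chi(x)\in\{\pm1\}$, let $G(f,y)=|f-y|$, and work in the setting of Section E.1.

Take $U=0$ in (17). The loss is nonnegative, and it is at most $1.1$ at $\tilde f_0$. So

$$\|\theta_{t+1}\|_F^2\le\|\theta_t\|_F^2+2\eta(1.1+8\nu T)+4\eta^2\le\|\theta_t\|_F^2+7.$$

Now use $|f-\chi|\ge1-f\chi$ and (16). W.h.p., for all $t\le T$,

$$\mathrm{Risk}(f_{\theta_t})\ge0.85-\sqrt{7T}\;\|\mathbb E_x[\chi(x)\Phi(x)]\|. \tag{21}$$

### F.1 Proof of Theorem 5.1

For (a), the symmetric tensor of $\chi_S$ has $k!$ nonzero entries, each equal to $1/k!$. With $\gamma=1/k$ and $k\le\sqrt n$, this gives

$$\|\chi_S\|_R^2\le e^2(k+1)^{3/2}\frac{n^k}{k!}=O\Big(k^{3/2}\binom nk\Big).$$

Since $L/(\tau+2)\le2$, Theorem 3.2 gives the claim.

For (b), we use the familiar orthogonality argument for parities; see, for example, [18]. Bessel's inequality gives

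$$\sum_{|S|=k}\|\mathbb E[\chi_S\Phi]\|^2\le\mathbb E\|\Phi\|^2\le2.$$

So at least three quarters of the sets $S$ satisfy $\|\mathbb E[\chi_S\Phi]\|^2\le8/\binom nk$. For these sets, the right side of (21) is at least $0.85-\sqrt{56/500}>1/2$. ∎

### F.2 Proof of Theorem 5.2(a)

Here $q_\ell=\ell$. Put $v_\ell=1-r_\ell^\circ\in[0,1]$. By (6) and (7),

$$e_{\ell+1}^\circ\le e_\ell^\circ-0.3\,\ell v_\ell^{3/2}+1.$$

Summing gives $\sum_{\ell<L}\ell v_\ell^{3/2}\le4L$. By Hölder's inequality,

$$\sum_{\ell<L}\sqrt{v_\ell}\le(4L)^{1/3}\Big(\sum_{\ell<L}\ell^{-1/2}\Big)^{2/3}=O(L^{2/3}).$$

By (5), $\kappa'(r_\ell^\circ)\ge e^{-2\sqrt{v_\ell}}$. Hence $\Pi\ge e^{-O(L^{2/3})}$.

For $2\le\ell<L$, we have $1/(2\pi)\le r_\ell^\circ<1$. So by Lemma A.1, there is an absolute $c\in(0,1)$ such that the $k$-th Taylor coefficients of both $\kappa$ and $\kappa'$ at $r_\ell^\circ$ are at least $c^k$, for all $k\ge1$.

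Put $\Lambda_\ell=\ell\kappa(r_\ell)$, which depends only on $\xi_1,\dots,\xi_{\ell-1}$. For $\ell\le n$, expand $\Lambda_{\ell+1}$ to first order in $\Lambda_\ell-\Lambda_\ell^\circ$:

$$\Lambda_{\ell+1}\succeq(\ell+1)\,\kappa\Big(r_{\ell+1}^\circ+\frac{\xi_\ell}{\ell+1}\Big)+\kappa'\Big(r_{\ell+1}^\circ+\frac{\xi_\ell}{\ell+1}\Big)(\Lambda_\ell-\Lambda_\ell^\circ).$$

Consider a monomial $\xi^\alpha$ with $\alpha\ne0$. Use the first term at the first index where $\alpha_\ell>0$, and the second term at every later index. Such an index contributes a factor of at least $(c/L)^{\alpha_\ell}$ if $\alpha_\ell>0$, and $\kappa'(r_{\ell+1}^\circ)$ otherwise. So the coefficient of $\xi^\alpha$ in $\Lambda_{L-1}$ is at least $\Pi(c/L)^{|\alpha|}$.

The term $\ell=L$ of (4) gives $K\succeq(\Lambda_{L-1}+1)/(2L^2)$. The coefficient of $\xi^\alpha$ in $K_R$ is at most $(n/R^2)^{|\alpha|}$. Therefore, for $R\ge L/\sqrt c$,

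$$K\succeq\frac\Pi{2L^2}K_R.$$

Proposition 4.3 completes the proof. ∎

### F.3 Proof of Theorem 5.2(b)

For independent inputs, the $\xi_i$ are independent uniform signs. Let superscripts $\pm$ denote values at $\xi_1=\pm1$, with the other $\xi_i$ fixed. By (15),

$$\|\mathbb E[\bar x_1\Phi]\|^2\le\mathbb E[\xi_1K]+2\nu=\tfrac12\,\mathbb E[K^+-K^-]+2\nu. \tag{22}$$

Put $b=\lceil L^{1/3}\rceil$. A *block* is a set of $2b$ consecutive indices in $[2,L-2]$. Call it *active* if $\xi_j=-1$ for at least half of its first $b$ indices. Disjoint blocks are active independently, each with probability at least $1/2$.

We claim that the product of $\kappa'(r_j^+)$ over an active block is at most $e^{-1/\pi}$. This is clear if the product is less than $1/2$, so suppose it is at least $1/2$. By (6) and (7),

$$e_{j+1}^+\ge\kappa'(r_j^+)e_j^++1-\xi_j.$$

Hence $e_j^+\ge b/2$ throughout the second half of the block. There $1-r_j^+\ge b/(2L)$, and (5) gives $\kappa'(r_j^+)\le1-\sqrt{b/L}/\pi$. Multiplying these $b$ factors proves the claim, because $b^{3/2}\ge\sqrt L$.

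Each of the ranges $[2,L/2]$ and $(L/2,L-2]$ contains $\Omega(L^{2/3})$ disjoint blocks. Apply Hoeffding's inequality. Except with probability $e^{-\Omega(L^{2/3})}$, the product of $\kappa'(r_j^+)$ over each range is at most $\beta=e^{-\Omega(L^{2/3})}$. We work on this event.

Since $\kappa$ is increasing and convex, (3) gives, for $\ell\ge2$,

$$0\le\ell(r_\ell^+-r_\ell^-)\le2\prod_{j=2}^{\ell-1}\kappa'(r_j^+).$$

So $r_\ell^+-r_\ell^-\le\beta$ for $\ell>L/2$. By the Hölder continuity of $\kappa'$, a summand of (4) with $\ell>L/2$ changes by $O(q_\ell L\sqrt\beta)$ between the two signs.

A summand with $\ell\le L/2$ contains the product over the second range. It is therefore at most $q_\ell\beta$ in absolute value for either sign.

Thus $|K^+-K^-|=O(L\sqrt\beta)$ on our event, and $|K^\pm|\le1$ always. For large $L$, the right side of (22) is at most $e^{-\Omega(L^{2/3})}+2\nu$. If $c_2$ is small enough, (21) gives risk at least $1/2$ for every iterate. ∎
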